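# Bounds for Regret-Matching When Only the Signs Are Right

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) is scaled to large games by replacing its regret tables with estimates. Existing guarantees charge for the numerical error of these estimates, and they allow linear regret when every estimate is off by a fixed percentage. This paper shows that only the signs of the estimates need to be right. We study regret-matching with a step link, which for external regret draws uniformly among the actions with nonnegative regret. An adaptive opponent can force linear regret on this rule. We prove that in self-play, and against every reward sequence fixed in advance, its regret over $T$ rounds is nevertheless $\tilde O(\sqrt T)$, however the magnitudes are corrupted. The result covers external regret, swap regret and CFR, and its only error term counts sign mistakes. For external regret with $N$ actions the bound is $\tilde O(N\sqrt T)$, which we show is optimal among all algorithms that see only signs. A lazy variant keeps a polynomial rate even when the signs of small regrets are reported adversarially.

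## 1 Introduction

CFR solves an imperfect-information game by running a regret minimizer at each information set [2]. When the regret tables are too large to store, a function approximator supplies estimates in their place [3, 4]. The basic question about this approach is what the approximator has to get right.

The known answers are numerical. Waugh et al. [3] bound regret in terms of the regression error. D'Orazio, Morrill and Wright [1] extend this to all $(\Phi,f)$-regret-matching algorithms [6], with the error measured at the outputs of the link function $f$; see also [5]. For the usual link, a relative error $\kappa$ leads to an inequality of the form $R_T^2\lesssim T+\kappa\sum_{t<T}R_t$, which permits linear regret. The polynomial link $(x^+)^{p-1}$ becomes less sensitive to magnitudes as $p$ falls to 1, but its guarantee $T^{1/p}$ becomes vacuous at the same time. Hart and Mas-Colell [7] likewise require a continuous link, and show that rules which merely favor better actions can be inconsistent.

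We show that the endpoint $p=1$ works whenever the rewards are fixed in advance or come from other learners using the same rule. Its regret is of order $\sqrt T$ up to a logarithm, and the estimator may be fully adaptive. An approximator can therefore be a classifier. This yields correlated equilibria in general games, and a version of CFR with the usual linear dependence on the number of information sets. We also prove a nearly matching lower bound for external regret. Finally, we treat errors of the form $|\tilde R-R|\le\kappa|R|+\varepsilon$ with any $\kappa<1$, and obtain average regret of order $((1+\varepsilon)/T)^{1/5}$ up to a logarithm.

The results can also be read as learning from comparisons. Liu et al. [8] prove hardness results for learning from nearly noiseless rankings of the actions' average rewards. A sign compares an action's total with the learner's own total, and this comparison is enough.

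Our analysis uses no smoothness of the potential. We show that, given the current regrets, the action just played is distributed almost like the next one. The "be the leader" argument of Kalai and Vempala [9] then applies. Unlike in perturbation methods [9, 10], no noise is added to the regrets. The invariance behind the proof is similar to that of slice sampling [11]. For internal regret it comes from the Markov chain tree theorem [12], which has been used in regret analysis for other purposes [13]. Bounding total variation by entropy increments is a familiar device in the study of random walks [14].

## 2 Preliminaries

There are $n$ learners. Learner $i$ has a finite action set $A_i$ of size at most $N$, where $N\ge2$. In round $t\le T$ the learners draw a profile $a_t=(a^1_t,\dots,a^n_t)$, and learner $i$ faces the reward vector
$$r^i_t=u^i_t(\cdot,a_t^{-i})\in[0,1]^{A_i}.$$
The functions $u^i_t$ are arbitrary but fixed before play. The case $n=1$ is an online decision problem with an oblivious adversary. The case $u_t^i=u^i$ is a repeated game.

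The rewards have *precision* $Q\in\mathbb N$ if they are all multiples of $1/Q$. Rounding rewards down to multiples of $1/T$ changes each regret defined below by at most 1. So whoever computes the regrets can always arrange $Q=T$.

We write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy, both in nats. We omit the learner's index when possible.

### 2.1 Action Transformations

An action transformation is a map $\phi:A\to\Delta(A)$, and $[\phi]$ is its linear extension to $\Delta(A)$. The set $\Phi_{EXT}$ contains one constant map for each action $b$. The set $\Phi_{INT}$ contains, for each pair $b\ne c$, the map that sends $b$ to $c$ and fixes the other actions. Throughout, $\Phi$ is one of these two sets, of the same kind for all learners.

### 2.2 Regret

Let $\rho^\phi(a,r)=\mathbb E_{b\sim\phi(a)}[r(b)]-r(a)$ and $\rho=(\rho^\phi)_{\phi\in\Phi}$. The vector $\rho(a,r)$ has at most $N$ nonzero coordinates. As in [1], cumulative regret is computed from the sampled actions:
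$$R_t=\sum_{s\le t}\rho(a_s,r_s).$$

For $\Phi_{EXT}$, let $\mathrm{Reg}_T$ be the external regret $\max_b R_T(b)$. For $\Phi_{INT}$, let it be the swap regret, which is the largest cumulative regret over all action transformations. In both cases $\mathrm{Reg}_T\le\|R_T^+\|_1$.

## 3 Sign-Matching

For $\gamma\in[0,1)$, define the *sign link* and its convex potential by
$$f(x)_\phi=\begin{cases}1&x_\phi\ge0,\\ \gamma&x_\phi<0,\end{cases}\qquad G(x)=\sum_{\phi\in\Phi}\max\{x_\phi,\gamma x_\phi\}.$$
The link is a subgradient of $G$. At $\gamma=0$ it is the polynomial link with $p=1$.

At regrets $x$, regret-matching plays a fixed point of the average of the maps $[\phi]$ with weights $f(x)_\phi$. This fixed point is
$$q(a\mid x)=\frac{\tau(x,a)}{Z(x)},\qquad Z(x)=\sum_a\tau(x,a),$$
whenever $Z(x)>0$. For $\Phi_{EXT}$ the weight is $\tau(x,a)=f(x)_a$. For $\Phi_{INT}$ it is the sum, over spanning trees directed toward $a$, of the product of $f(x)_{(b,c)}$ over the edges $b\to c$ (Lemma 1). In both cases the Blackwell condition holds with equality:
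$$\mathbb E_{a\sim q(\cdot\mid x)}\big[f(x)\cdot\rho(a,r)\big]=0\quad\text{for every } r.\tag{1}$$

**Definition 1 (Sign-Matching).** Before round $t$, each learner receives an estimate $\tilde R_{t-1}$, which may depend on the whole past and on extra randomness. The learners then draw their actions independently from $q(\cdot\mid\tilde R_{t-1})$. A learner suffers a *mistake* in round $t$ if $f(\tilde R_{t-1})\ne f(R_{t-1})$. We write $M$ for the expected number of mistakes over all learners and rounds. The choice $\gamma=0$ is allowed when $M=0$.

Condition (1) alone cannot give a guarantee. Take two actions, $\Phi_{EXT}$, $\gamma=0$ and exact regrets. Let an adaptive opponent choose $r_t=(1,0)$ when $R_{t-1}(2)\ge0$, and $r_t=(0,1)$ otherwise. Then $R(1)$ never decreases, and in at least half of the rounds it increases with probability $1/2$. The expected regret is at least $T/4$.

We use a second property, that playing an action leaves its own weight unchanged:
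$$\tau(x+\rho(a,r),a)=\tau(x,a).\tag{2}$$
For $\Phi_{EXT}$, coordinate $a$ of $\rho(a,r)$ is zero. For $\Phi_{INT}$, only the coordinates $(a,c)$ change, and a tree directed toward $a$ has no edge leaving $a$. In particular, $Z$ stays positive when $\gamma=0$ and $M=0$.

Now let $R_t$ collect the regrets of all learners, and let $q(\cdot\mid R_t)$ be the product of their strategies. Define
$$D_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(a_t\mid R_t)\,\big\|\,q(\cdot\mid R_t)\big).$$
This compares the profile just played with a strategy that has already seen its outcome. Set $\lambda=\ln(N/\gamma)$ for $\Phi_{EXT}$ and $\lambda=N\ln(N/\gamma)$ for $\Phi_{INT}$, with $\lambda M=0$ if $M=0$.

**Theorem 1.** *Sign-matching satisfies $\sum_{t=1}^T D_t\le H(R_T)+\lambda M$.*

At finite precision, $H(R_T)$ grows only logarithmically in $T$. To turn this into a regret bound, call a set $J$ of learners *acyclic* if it can be ordered so that no member's reward vector depends on the action of a later member. Every singleton is acyclic.

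**Theorem 2.** *For every acyclic set $J$, sign-matching guarantees*
$$\sum_{i\in J}\mathbb E\,\|(R^i_T)^+\|_1\le N\sqrt{2|J|\,T\,\big(H(R_T)+\lambda M\big)}+\gamma|J|NT.$$

The appendix contains the proofs.

## 4 Bounds

### 4.1 External Regret

**Theorem 3.** *Fix any reward sequence of precision $Q$. The learner that draws each action uniformly from those with nonnegative external regret has*
$$\mathbb E\,\mathrm{Reg}_T\le N\sqrt{2T\ln(QT+1)}.$$

Every estimator with relative error below 1 preserves signs, so the theorem applies to it unchanged. Exact regrets allow a logarithmic dependence on $N$. The next result shows that any constant relative error forces a polynomial dependence.

**Theorem 4.** *Let $\kappa\in(0,1)$ and $T\ge N$. Consider any randomized learner with $N$ actions that observes only its own actions and estimates of its external regrets. There are a fixed sequence of $\{0,1\}$ rewards and an estimator with $|\tilde R_t(b)-R_t(b)|\le\kappa|R_t(b)|$ for all $t,b$, such that*
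$$\mathbb E\,\mathrm{Reg}_T\ge \tfrac1{24}N^\kappa\sqrt T-N^4.$$

For a learner that sees only signs, we may let $\kappa\to1$. Its minimax regret with binary rewards therefore lies between $N\sqrt T/24-N^4$ and $N\sqrt{2T\ln(T+1)}$.

### 4.2 Swap Regret and CFR

In this subsection $T\ge2$, $\gamma=1/T$, and $\delta=M/(nT)$ is the mistake rate.

**Theorem 5.** *If the rewards have precision $Q$ and all learners use sign-matching with $\Phi_{INT}$, then each learner's swap regret satisfies*
$$\frac{\mathbb E\,\mathrm{Reg}_T}{T}\le N\sqrt{\frac{2nN^2\ln(2QT+1)}{T}+2nN\delta\ln(NT)}+\frac NT.$$

In a repeated game, average swap regret is the player's largest gain from deviating when the empirical distribution of play is used as a correlating device. With correct signs, that distribution is thus a correlated equilibrium up to expected error $\tilde O(T^{-1/2})$.

Next consider an extensive-form game with perfect recall, $n$ information sets in total, at most $N$ actions at each, and utilities in $[0,1]$. Assume that each terminal utility times its chance probability is a multiple of $1/Q$.

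*Sign CFR* places a sign-matching learner with $\Phi_{EXT}$ at every information set. In each round the learners draw a pure strategy profile, and their rewards are the counterfactual values under that profile. This is Pure CFR [15] with the sign link and estimated regrets.

**Theorem 6.** *Under Sign CFR, each player's expected average external regret in the whole game is at most*
$$nN\sqrt{\frac{2N\ln(2QT+1)}{T}+2\delta\ln(NT)}+\frac{nN}{T}.$$
*In a two-player constant-sum game, the expected Nash gap of the average strategies is at most twice this quantity.*

The bound of [2] for exact tables is $n\sqrt{N/T}$. Relative to it, discarding all magnitudes costs a factor $O(N\sqrt{\ln(QT)})$.

### 4.3 Errors Near Zero

An estimator may be unable to resolve the sign of a small regret.

**Definition 2 (Margin).** An estimator has *margin* $\varepsilon$ if $f(\tilde R_t)_\phi=f(R_t)_\phi$ whenever $|R_t(\phi)|>\varepsilon$.

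Nothing is assumed inside the margin, so there may be a mistake in every round. An estimator with coordinatewise error $|\tilde R-R|\le\kappa|R|+\varepsilon$ and $\kappa<1$ has margin $\varepsilon/(1-\kappa)$.

*Lazy sign-matching* with period $B\in\mathbb N$ starts from a uniformly random action. After each round it holds a *review*, independently with probability $1/B$. At a review it draws its next action uniformly from the set consisting of its current action and all actions with nonnegative estimated external regret. Otherwise it repeats its action.

**Theorem 7.** *Let $\bar\varepsilon=1+\varepsilon$ and $B=\lceil N^{3/5}\bar\varepsilon^{2/5}T^{3/5}\rceil$. For every fixed sequence of real rewards in $[0,1]$ and every estimator with margin $\varepsilon$, lazy sign-matching has*
$$\mathbb E\,\mathrm{Reg}_T=O\big(N^2\,\bar\varepsilon^{1/5}\,T^{4/5}\sqrt{\ln(NT)}\big).$$

In self-play we let the learners share their review times. For $\Phi_{INT}$, a review sets to zero the estimates $(b,c)$ of actions $b$ that have never been played. It then draws from a fixed point for the sign link with $\gamma=0$.

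**Theorem 8.** *Consider a repeated game of precision $Q$ in which $|u^i(b,a^{-i})-u^i(c,a^{-i})|\ge\Delta>0$ for all $i$, $a^{-i}$ and $b\ne c$. Let $\bar\varepsilon=1+\varepsilon/\Delta$ and $B=\lceil\bar\varepsilon^{2/5}T^{3/5}\rceil$. If all estimators have margin $\varepsilon$, then lazy sign-matching with either choice of $\Phi$ gives each learner*
$$\mathbb E\,\mathrm{Reg}_T=O\big(nN^2\,\bar\varepsilon^{1/5}\,T^{4/5}\sqrt{\ln(2QT+1)}\big).$$

The implied constants in both theorems are absolute. We do not know whether the exponent $1/5$ is optimal. Theorem 8 does not cover games with payoff ties, which include the local problems of CFR.

## References

[1] R. D'Orazio, D. Morrill, and J. R. Wright. Bounds for approximate regret-matching algorithms. arXiv:1910.01706, 2019.

[2] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NIPS*, 2007.

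[3] K. Waugh, D. Morrill, J. A. Bagnell, and M. Bowling. Solving games with functional regret estimation. In *AAAI*, 2015.

[4] N. Brown, A. Lerer, S. Gross, and T. Sandholm. Deep counterfactual regret minimization. In *ICML*, 2019.

[5] R. D'Orazio, D. Morrill, J. R. Wright, and M. Bowling. Alternative function approximation parameterizations for solving games: An analysis of $f$-regression counterfactual regret minimization. In *AAMAS*, 2020.

[6] A. Greenwald, Z. Li, and C. Marks. Bounds for regret-matching algorithms. In *ISAIM*, 2006.

[7] S. Hart and A. Mas-Colell. A general class of adaptive strategies. *Journal of Economic Theory*, 98:26–54, 2001.

[8] M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, and K. Zhang. Online learning and equilibrium computation with ranking feedback. In *ICLR*, 2026.

[9] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

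[10] L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. In *COLT*, 2013.

[11] R. M. Neal. Slice sampling. *Annals of Statistics*, 31:705–767, 2003.

[12] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8:189–192, 1989.

[13] I. Anagnostides, C. Daskalakis, G. Farina, M. Fishelson, N. Golowich, and T. Sandholm. Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. In *STOC*, 2022.

[14] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43:2332–2373, 2015.

[15] R. Gibson. *Regret Minimization in Games and the Development of Champion Multiplayer Computer Poker-Playing Agents*. PhD thesis, University of Alberta, 2014.

## Appendix A: Existing Results

We use the chain rule and convexity of relative entropy, Pinsker's inequality $\|\nu-q\|_1\le\sqrt{2\,\mathrm{KL}(\nu\|q)}$, and the following two results.

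**Lemma 1 (Markov chain tree theorem [12]).** *Let $Y_{bc}\ge0$ for $b\neq c$ in a finite set. Let $\tau(a)$ be the sum, over spanning trees directed toward $a$, of the products of their edge weights. Then $\sum_{b\ne a}\tau(b)Y_{ba}=\tau(a)\sum_{c\ne a}Y_{ac}$ for every $a$. If $\tau\ne0$, every distribution solving these equations is proportional to $\tau$.*

**Lemma 2 ([2, Theorem 3]).** *Consider any sequence of strategy profiles in a game with perfect recall. A player's external regret is at most the sum, over that player's information sets, of the positive part of the largest cumulative counterfactual regret at the set.*

## Appendix B: Proofs

### Proof of Theorem 1

Let $\tau$ and $Z$ denote the products of the learners' weights and normalizers. For later use, allow any deterministic starting vector $R_0$ with $Z(R_0)>0$. Define the forward counterpart of $D_t$,
$$F_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(a_t\mid R_{t-1})\,\big\|\,q(\cdot\mid R_{t-1})\big).$$

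The reward functions are fixed, so $R_t-R_{t-1}$ is a deterministic function of $a_t$. The pairs $(R_{t-1},a_t)$ and $(R_t,a_t)$ therefore determine each other, and
$$H(R_{t-1})+H(a_t\mid R_{t-1})=H(R_t)+H(a_t\mid R_t).$$
By definition,
$$\begin{aligned}
D_t&=-H(a_t\mid R_t)-\mathbb E\ln\tau(R_t,a_t)+\mathbb E\ln Z(R_t),\\
F_t&=-H(a_t\mid R_{t-1})-\mathbb E\ln\tau(R_{t-1},a_t)+\mathbb E\ln Z(R_{t-1}).
\end{aligned}$$
The terms with $\tau$ are finite, and they are equal by (2). Subtracting and summing gives
$$\sum_{t=1}^T D_t=H(R_T)+\mathbb E\ln\frac{Z(R_T)}{Z(R_0)}+\sum_{t=1}^TF_t.\tag{3}$$

When $R_0=0$, every link output starts at its maximum, so $Z(R_T)\le Z(R_0)$. By convexity and the conditional independence of the draws,
$$F_t\le\sum_i\mathbb E\,\mathrm{KL}\big(q(\cdot\mid\tilde R^i_{t-1})\,\big\|\,q(\cdot\mid R^i_{t-1})\big).$$
Each divergence is zero unless that learner suffers a mistake. It is always at most $\lambda$, because each action has probability at least $\gamma/N$ for $\Phi_{EXT}$ and at least $\gamma^{N-1}/N$ for $\Phi_{INT}$. Hence $\sum_tF_t\le\lambda M$. ∎

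### Proof of Theorem 2

Again allow a general $R_0$, and let the rewards of round $t$ lie in $[0,U_t]$. Identity (3) does not depend on this range. The subgradient inequality, taken at the *new* regrets, gives
$$G(R^i_t)-G(R^i_{t-1})\le g^i_t:=f(R^i_t)\cdot\rho(a^i_t,r^i_t).$$

Condition on $R_t$. Reveal the actions of the learners outside $J$, and then those of $J$ in its acyclic order. Let $\nu_i$ be the conditional law of $a^i_t$ just before it is revealed, and let $q_i=q(\cdot\mid R^i_t)$. By the chain rule,
$$\sum_{i\in J}\mathbb E\,\mathrm{KL}(\nu_i\|q_i)\le D_t.$$

Just before $a^i_t$ is revealed, both $R^i_t$ and $r^i_t$ are known. So $g^i_t$ is a known function of $a^i_t$. This function is bounded in absolute value by $NU_t$, and by (1) it has mean zero under $q_i$. By Pinsker's inequality, its mean under $\nu_i$ is at most $NU_t\sqrt{2\,\mathrm{KL}(\nu_i\|q_i)}$. Summing over $i$ and $t$ and applying Cauchy–Schwarz,
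$$\sum_{i\in J}\mathbb E\big[G(R^i_T)-G(R^i_0)\big]\le N\sqrt{2|J|\sum_tU_t^2\sum_tD_t}.\tag{4}$$

Now take $R_0=0$ and $U_t=1$, and apply Theorem 1. The claim follows from $\|x^+\|_1\le G(x)+\gamma\|x\|_1$ and $\|R^i_T\|_1\le NT$. ∎

### Proof of Theorem 3

The vector $R_T$ is determined by the learner's total reward, which takes at most $QT+1$ values. Apply Theorem 2 with $\gamma=0$ and $M=0$. ∎

### Proof of Theorem 4

We draw the rewards at random, independently of the learner. Averaging then gives a fixed sequence. Put $T_1=\lfloor T/2\rfloor\ge T/3$, $m=\lfloor N/2\rfloor$ and $L=\lfloor T/N\rfloor\ge T/(2N)$.

*Creating regret.* Split the actions into two groups of size at least $m$. In each of the first $T_1$ rounds, a fair coin gives reward 1 to one group and 0 to the other. The regret for each action of a winning group is then $\ell_0=(|S|-S')/2$, where $S$ and $S'$ are each distributed as a simple random walk after $T_1$ steps.

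Hölder's inequality and $\mathbb ES^4\le3T_1^2$ give $\mathbb E|S|\ge\sqrt{T_1/3}$. Thus
$$\mathbb E\ell_0\ge\sqrt T/6,\qquad\mathbb E\ell_0^2\le T_1.$$

*Amplifying it.* Designate $m$ actions of the winning group as survivors. There follow $m$ stages of $L$ rounds each.

- In the opening stage, the survivors receive 1 and all other actions receive 0.
- For $k=m,\dots,2$, stage $k$ begins with $k$ survivors. A uniformly random one, the *victim*, is eliminated. The remaining survivors receive 1 and all other actions receive 0.

All later rewards are zero. Let $\ell$ be the common regret of the survivors. It never decreases. At the start of stage $k$, every nonsurvivor has regret at most $\ell-L$.

*The estimator.* The estimates are exact, with one exception. Suppose stage $k$ starts at regret vector $x$ with $0<\ell\le L/2$. Then for its first $\lceil\kappa\ell\rceil$ rounds, called *hidden*, the estimator reports $(1-\kappa^2)x$.

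Every coordinate of $x$ has absolute value at least $\ell$, and has moved by at most $\kappa\ell$ when such a report is made. The ratio of the estimate to the true value is therefore $(1-\kappa^2)/v$ for some $v\in[1-\kappa,1+\kappa]$. This ratio lies in $[1-\kappa,1+\kappa]$, as required.

*The regret.* Given the history before the stage, the actions played in hidden rounds are independent of the victim. Attribute each hidden round to the action played if it is one of the $k$ initial survivors, and otherwise to a fixed one of them. Let $\theta_k$ be the fraction attributed to the victim. Then $\theta_k\in[0,1]$ has conditional mean $1/k$. The learner earns 0 in the rounds attributed to the victim, so the stage multiplies $\ell$ by at least $1+\kappa\theta_k$. In a stage with no hidden rounds, set $\theta_k=1/k$.

Let $z=\ell_0^+\prod_{k=2}^m(1+\kappa\theta_k)$. If $\ell_0>0$, induction over the stages shows that the final value of $\ell$ is at least
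$$\min\{z,L/2\}\ge z-z^2/(2L).$$
If $\ell_0\le0$, then $z=0$ and the final value is at least $\ell_0$.

Put $P=\prod_{k=2}^m(1+1/k)=(m+1)/2$, so that $\max\{1,N/4\}\le P\le N/2$. The inequalities $1+\kappa/k\ge(1+1/k)^\kappa$ and $(1+\kappa\theta_k)^2\le1+3\theta_k$ give
$$\mathbb Ez\ge P^\kappa\,\mathbb E\ell_0^+,\qquad\mathbb Ez^2\le P^3T_1.$$
Therefore
$$\mathbb E\,\mathrm{Reg}_T\ge P^\kappa\,\mathbb E\ell_0^+-\mathbb E\ell_0^--\frac{P^3T_1}{2L}\ge P^\kappa\,\mathbb E\ell_0-N^4\ge\frac{N^\kappa\sqrt T}{24}-N^4.\qquad∎$$

### Proof of Theorem 5

The joint vector $R_T$ has at most $nN^2$ coordinates, each with at most $2QT+1$ possible values. So $H(R_T)\le nN^2\ln(2QT+1)$. Apply Theorem 2 to a singleton, with $\lambda=N\ln(NT)$. ∎

### Proof of Theorem 6

Under a pure profile, the counterfactual values at an information set $I$ lie in $[0,1]$ and have precision $Q$. They depend only on the other players' actions and on the same player's actions at information sets strictly after $I$.

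By perfect recall, the information sets of one player thus form an acyclic set $J$, with successors listed first. Apply Theorem 2 with $|J|\le n$, $H(R_T)\le nN\ln(2QT+1)$ and $\lambda=\ln(NT)$, and then apply Lemma 2. In a two-player constant-sum game, the Nash gap of the average strategies equals the sum of the two average regrets. ∎

### Proof of Theorem 7

Reviews divide the first $T$ rounds into *segments* of constant play. Two rounds at distance $j$ share a segment with probability $(1-1/B)^j$. Counting ordered pairs of rounds shows that the segment lengths satisfy
$$\mathbb E\sum_kU_k^2\le2BT.\tag{5}$$

The idea is that growth of the regret gives a randomly timed review the chance to spread out the learner's total reward. Once spread out, this total cannot concentrate again under exact play, so later reviews are likely to miss the margin.

*Setup.* If $B>T$, the claimed bound is trivial, so assume $B\le T$. Round the rewards down to multiples of $1/T$. This changes each regret by at most 1, and the estimator has margin $\bar\varepsilon$ for the rounded regrets, which we use from now on. Extend play beyond round $T$ with zero rewards.

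Let $X_t(c)$ be the total reward of action $c$ and $w_t$ that of the learner, so that $R_t(c)=X_t(c)-w_t$. The *position* at time $t$ is $(a_{t+1},w_t)$. Let $V_t=\|R_t^+\|_1$, which changes by at most $N$ per round. Implement each review by drawing a uniformly random ordering of the actions and taking the first eligible one. Put
$$\sigma=\lceil2N^2(2\bar\varepsilon+3)T/B\rceil\ge\bar\varepsilon.$$

We cut time into pieces until time $T$ is reached. Suppose a piece is to start at time $t$ with current action $a$. For $0\le s\le B$, let $y_c(s)$ be the regret for $c$ after $s$ more plays of $a$. These numbers are determined at time $t$, because the rewards are fixed.

*Quiet pieces.* Suppose $y_c(s)<y_c(0)^++2\sigma$ for all $c$ and $s$. The piece then ends at the next review or after $B$ rounds, whichever comes first. It raises $V$ by at most $2N\sigma$. The expected number of quiet pieces is at most $1+2T/B\le3T/B$.

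*Active pieces.* Otherwise, fix $c$ such that $y_c$ reaches $y_c(0)^++2\sigma$. The piece lasts $B$ rounds and raises $V$ by at most $NB$.

For $j=1,\dots,\sigma$, let $v_j=y_c(0)^++\sigma+j$, and let $s_j$ be the first $s$ with $y_c(s)\ge v_j$. The steps of $y_c$ are at most 1, so $y_c(s_j)\in[v_j,v_j+1)$ and the $s_j$ are distinct.

Call the piece *successful* if it contains exactly one review, this review occurs at some time $t+s_j$, and its ordering begins with $c$. The conditional probability of success is
$$\frac{\sigma}{NB}\Big(1-\frac1B\Big)^{B-1}\ge\frac{\sigma}{3NB}.$$
Given success, $j$ is uniform. Since $v_j>\bar\varepsilon$, action $c$ is eligible and is chosen. At time $t'=t+B$, the learner is therefore playing $c$, and its regret for $c$ is still $y_c(s_j)$.

*Tracking pieces.* Each successful piece is followed by a tracking piece, which is empty if $t'\ge T$. Introduce a *shadow* learner at time $t'$. Its action is $c$, and its total reward is set so that its regret for $c$ is a uniformly random multiple of $1/T$ in $[v_j,v_j+1)$. It uses its own exact signs, together with the learner's review times and orderings.

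A *collision* is a review before time $T$ at which some shadow regret has absolute value at most $\bar\varepsilon+1$. The tracking piece ends at the first collision, or else at time $T$. Throughout the piece, the learner and the shadow play the same actions, and their regrets differ by less than 1. Indeed, at a review without a collision, the learner's regrets are outside the margin and have the shadow's signs.

Condition on the past at time $t$ and on success, but not on $j$. The shadow's starting position is then uniform on $\sigma T$ points of $\Omega_{t'}$, where
$$\Omega_s=\{(b,w):w\in\tfrac1T\mathbb Z,\ w\le X_s(b)\}.$$
A round of play maps $\Omega_s$ bijectively onto $\Omega_{s+1}$ by $(b,w)\mapsto(b,w+r_{s+1}(b))$. A review averages the probabilities of the points of $\Omega_{s+1}$ that have the same $w$. Hence no position of the shadow ever has probability above $1/(\sigma T)$.

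At any time, at most $N^2(2\bar\varepsilon+3)T$ positions have some regret of absolute value at most $\bar\varepsilon+1$. A union bound over time gives
$$\Pr(\text{collision})\le\frac TB\cdot\frac{N^2(2\bar\varepsilon+3)}{\sigma}\le\frac12.$$
Success followed by no collision can happen only once. So the expected number of tracking pieces is at most 2, and that of active pieces is at most $6NB/\sigma$.

*Growth during a tracking piece.* Let $V'$ be the shadow's potential, and let the shadow continue to time $T$. Condition on its starting position and on the review times. Its first segment, of length $U_0$, raises $V'$ by at most $NU_0$.

From the first review on, the shadow performs exact sign-matching with $\gamma=0$, each segment acting as one round. By convexity and (1), $V'$ is a submartingale along these rounds. Stopping at a collision therefore cannot give a larger expectation than continuing to $T$.

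In (3) for this process, the forward terms vanish and $1\le Z\le N$. The final regrets take at most $T^2+1$ values. By (4), the expected growth of $V'$ is at most
$$NU_0+N\sqrt{2\ln\big(N(T^2+1)\big)\sum_{k\ge1}U_k^2}.$$
The growth of $V$ exceeds that of $V'$ by at most $2N$. Averaging with (5), a tracking piece raises $V$ by $O(N\sqrt{BT\ln(NT)})$ in expectation.

*Total.* Since $V$ is constant after time $T$, summing over all pieces gives
$$\mathbb EV_T\le\frac{6N\sigma T}{B}+\frac{6N^2B^2}{\sigma}+O\big(N\sqrt{BT\ln(NT)}\big).$$
With our choices of $\sigma$ and $B$, the first two terms are $O(N^{9/5}\bar\varepsilon^{1/5}T^{4/5})$. The third is $O(N^{13/10}\bar\varepsilon^{1/5}T^{4/5}\sqrt{\ln(NT)})$. ∎

### Proof of Theorem 8

We may again assume $B\le T$. Couple the learners to shadows that use exact signs, with the same initial actions, review times and sampling randomness.

Given the review times, the shadows perform sign-matching in the fixed sequence of games $U_ku$. By (3), (4) and (5), each shadow has
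$$\mathbb E\|R_T^+\|_1\le2N^2\sqrt{nBT\ln(2QT+1)}.$$

Call a review a collision if some shadow coordinate that moved during the preceding segment lies in $[-\varepsilon,\varepsilon]$. Before the first collision, the learners and the shadows use the same link outputs:

- For $\Phi_{EXT}$, every coordinate moves except that of the current action. That coordinate is nonnegative and is treated as such.
- For $\Phi_{INT}$, a coordinate either belongs to an unplayed action and is zero, or keeps its value from the end of the last segment in which it moved.

During a segment, at most $nN$ coordinates move, each at a constant velocity of absolute value at least $\Delta$. Each lies in $[-\varepsilon,\varepsilon]$ for at most $2\varepsilon/\Delta+1\le2\bar\varepsilon$ possible lengths of the segment, and each length has probability at most $1/B$. The expected number of segments is at most $2T/B$. So a collision occurs with probability at most $4nN\bar\varepsilon T/B^2$.

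Since $\mathrm{Reg}_T\le T$ always holds,
$$\mathbb E\,\mathrm{Reg}_T\le2N^2\sqrt{nBT\ln(2QT+1)}+\frac{4nN\bar\varepsilon T^2}{B^2}.$$
Substituting the value of $B$ completes the proof. ∎
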